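# Inference for Fixed Effects Models when Attrition Depends Arbitrarily on the Past

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the slope of a linear or nonlinear two-way fixed effects model can be estimated when selection may depend in any way on the unobserved effects and on past outcomes. If the regressors vary within windows of $m$ periods and $T=O(N)$, the minimax rate is $(NT)^{-1/2}+mT^{-3/2}$. Correctly centred $\sqrt{NT}$-inference is possible if and only if $Nm^2/T^2\to0$. The second term of the rate is a failure of identification. A small amount of attrition makes different slopes observationally equivalent, even with a randomized regressor and a known distribution of the unit effects. An instrumental variables estimator attains the rate and gives valid $t$-tests up to the threshold, without mixing conditions or a model of selection. For a treatment that switches on once, the unavoidable error is of order $T^{-1/2}$, however many units are observed.

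## 1. Introduction

Units often leave a panel because of their record. In the model of Jovanovic (1982), for example, a firm exits when its accumulated results are poor enough. Selection of this kind is absorbing, and it need not forget old shocks. We ask what a fixed effects model can deliver in its presence.

Czarnowske and Stammann (2026) develop inference for unbalanced panels from a conditional mean restriction that lets selection respond to past outcomes and to the unobserved effects. They take $N$ and $T$ to be proportional, and they require the response process to be strongly mixing. Exit dates that are functions of the unobserved effects and initial conditions are covered. Exit triggered by an accumulated record is not.

We keep their mean restriction and place no further restriction on selection. The attainable precision then depends on the number of periods $m$ that the regressors need to vary. The minimax rate is

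$$
r_{NT}:=\frac1{\sqrt{NT}}+\frac{m}{T^{3/2}},
$$

without logarithmic factors. The lower bound comes from an explicit exit rule that hides a change in the slope exactly. The upper bound comes from a new estimator, which covers linear, logit, probit and complementary log-log models with unit and time effects.

Two cases show what this means in practice. For regressors that move every period, such as a lagged outcome in a stable dynamic model, $m=1$. Standard inference is then possible exactly when $N=o(T^2)$, whereas the analytical bias correction can already fail when $N$ is proportional to $T$. For a policy that is adopted once, $m$ is of order $T$. No estimator can then guarantee an error of smaller order than $T^{-1/2}$, the precision of a single time series.

**Related literature.** Bias corrections for long panels are developed by Hahn and Newey (2004), Dhaene and Jochmans (2015), and Fernández-Val and Weidner (2016). The closest result for unbalanced panels is that of Czarnowske and Stammann (2026). These papers assume independence or weak dependence over time and do not give lower bounds under attrition.

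Feedback is known to cause identification failures in short panels. Chamberlain (2022) shows this for a heterogeneous coefficient on a predetermined binary regressor, which is the role the selection indicator plays here. Bonhomme, Dano and Graham (2023) show it for binary choice and compute identified sets for small $T$. Bonhomme, Dano and Graham (2025) characterize the moment conditions that are robust to feedback, and Bonhomme (2026) surveys the area. Sasaki (2015) obtains point identification with dynamic selection under a Markov structure. Chernozhukov et al. (2013) derive rates in $T$ for bounds on average effects. We know of no earlier sharp rate, or threshold for inference, for the slope under predetermined selection.

Our estimator combines several existing ideas. Its instrument is a weighted form of recursive demeaning (So and Shin, 1999) and of the IVX filter (Phillips and Magdalinos, 2009), and it is related to the online decorrelation of Deshpande et al. (2018). Pairwise differencing follows Honoré and Powell (1994) and Jochmans (2017). Halley's root-finding step gives the kind of second-order insensitivity to nuisance parameters studied by Bonhomme, Jochmans and Weidner (2024). We also use dependent random choice (Fox and Sudakov, 2011) and Le Cam's discretization device (van der Vaart, 1998, Section 5.7).

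**Outline.** The model and the estimator are in Section 2, the results in Section 3, and closing comments in Section 4. Appendix A proves the theorems from auxiliary results established in Appendix B.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\lambda_{\min}$ for the smallest eigenvalue. A prime denotes a transpose, except on the link $g$, where it denotes a derivative, and on time indices.

## 2. Model and Estimator

The data are $(s_{it},s_{it}x_{it},s_{it}y_{it})$ for $i\le N$ and $t\le T$. Here $s_{it}\in\{0,1\}$ indicates that cell $(i,t)$ is observed, $x_{it}\in\mathbb R^K$, and $y_{it}\in\mathcal Y\subseteq\mathbb R$.

Let $\{\mathcal F_t\}$ be a filtration. The sigma-algebra $\mathcal F_t$ contains all unobserved effects, all data before period $t$, and the current values $(s_{it},s_{it}x_{it})$ of every unit. It may also contain variables that the researcher never sees. The model is

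$$
\mathbb E[y_{it}\mid\mathcal F_t]=g(\pi_{it})\ \text{ on }\{s_{it}=1\},\qquad \pi_{it}:=x_{it}'\beta^0+\alpha_i+\gamma_t, \tag{2.1}
$$

with a known link $g$. Put $u_{it}:=y_{it}-g(\pi_{it})$. The parameters and regressors are bounded by a known $C_0\ge1$, so that $\beta^0\in\mathcal B:=\{b:\|b\|\le C_0\}$ and $\pi_{it}\in\Pi:=[-C_0^2-2C_0,\,C_0^2+2C_0]$.

Write $x_{ijt}:=x_{it}-x_{jt}$. We measure the variation of the regressors at horizon $m$ by their differences in differences,

$$
G_m:=\frac1{N^2Tm}\sum_{i<j}\ \sum_{t'<t\le t'+m}s_{it}s_{jt}s_{it'}s_{jt'}\,(x_{ijt}-x_{ijt'})(x_{ijt}-x_{ijt'})'.
$$

For a constant $c_G>0$, let $\mathcal E:=\{\lambda_{\min}(G_m)\ge c_G\}$. This event is our noncollinearity condition. It can be checked in the data.

The estimator depends on $m$ and on a small number $\varepsilon>0$. Let $h:=\lceil\varepsilon T\rceil$, $k:=\lceil\varepsilon^3N\rceil$ and $\psi(y,\pi):=\int_0^\pi g(z)\,dz-y\pi$. Ties are broken by a fixed measurable rule. Steps 1 to 3 take a trial value $b\in\mathcal B$ as given.

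**Step 1: Forecasting the index.** We spend a small share of the cells on forecasting $\pi_{it}$ in the others.

(i) Let $P_i$ be the first $h$ periods in which unit $i$ is observed. After the last of them, the unit joins a waiting list. At the start of each period, as long as the list has at least $\varepsilon N$ members, remove a *cohort* $B$ from it by the rule in Lemma B.1. This rule uses only the sets $P_i$. Minimize $\sum_{i\in B}\sum_{t\in P_i}\psi(y_{it},x_{it}'b+a_i+d_t)$ over $|a_i|,|d_t|\le C_0$, and call the minimizers $\check\alpha_i,\check\gamma_{Bt}$.

(ii) From then on, in each period $t$ in which at least $k$ members of $B$ are observed, take the $k$ with the smallest labels. Let $\tilde\gamma_{Bt}$ minimize the sum of $\psi(y_{jt},x_{jt}'b+\check\alpha_j+d)$ over these units, subject to $|d|\le3C_0$. The other observed cells of $B$ in such a period are called *spare*.

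(iii) Let $Q_i$ be the periods of the first $h$ spare cells of $i\in B$. Let $\tilde\alpha_i$ minimize $\sum_{t\in Q_i}\psi(y_{it},x_{it}'b+a+\tilde\gamma_{Bt})$ over $|a|\le3C_0$.

(iv) All later spare cells are *retained* and form the set $\mathcal U$. For $(i,t)\in\mathcal U$, let $\tilde\pi_{it}$ be the point of $\Pi$ closest to $x_{it}'b+\tilde\alpha_i+\tilde\gamma_{Bt}$.

**Step 2: Linearizing the model.** Let

$$
\kappa(\pi):=\frac{g''(\pi)}{2g'(\pi)},\qquad W(y,\pi):=g'(\pi)+\kappa(\pi)\{y-g(\pi)\}.
$$

For retained cells, put $W_{it}:=W(y_{it},\tilde\pi_{it})$ and

$$
y^*_{it}:=\tilde\pi_{it}+\{y_{it}-g(\tilde\pi_{it})\}/W_{it}.
$$

This is one step of Halley's method. The conditional mean of $W_{it}(y^*_{it}-\pi_{it})$ is of third order in the forecast error.

**Step 3: Instrumenting within pairs.** For $i\ne j$, consider the periods in which both cells are retained. Let $\mathcal T^0_{ij}$ contain the first $h$ of them, or all if there are fewer. Let $\mathcal T^1_{ij}$ contain the rest. Put $\omega_{ijt}:=W_{it}W_{jt}$ and $y^*_{ijt}:=y^*_{it}-y^*_{jt}$. Let $\bar x_{ij}$ and $\bar y_{ij}$ be the $\omega$-weighted means of $x_{ijt}$ and $y^*_{ijt}$ over $\mathcal T^0_{ij}$.

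Start $\xi_{ijt}$ at $\bar x_{ij}$. For $t\in\mathcal T^1_{ij}$, set

$$
z_{ijt}:=x_{ijt}-\xi_{ijt},\qquad \xi_{ij(t+1)}:=\xi_{ijt}+\eta\,\omega_{ijt}z_{ijt},\qquad \eta:=1/(mC_W^2), \tag{2.2}
$$

where $C_W$ is an upper bound on $W$. In all other periods, $z_{ijt}:=0$ and $\xi_{ijt}$ is not updated. With sums over $i<j$ and $t\in\mathcal T^1_{ij}$, define

$$
J:=\frac1N\sum\omega_{ijt}z_{ijt}(x_{ijt}-\bar x_{ij})',\qquad
\hat\beta(b):=J^{-1}\frac1N\sum\omega_{ijt}z_{ijt}(y^*_{ijt}-\bar y_{ij}).
$$

If $J$ is singular, set $\hat\beta(b):=b$.

**Step 4: Choosing the trial value.** Let $\check\beta$ be the fixed effects estimator that minimizes $\sum_{i,t}s_{it}\psi(y_{it},x_{it}'b+a_i+d_t)$ over $b\in\mathcal B$ and $|a_i|,|d_t|\le C_0$. Let $\Gamma_1$ and $\Gamma_2$ be fixed maximal $T^{-1/4}$-separated and $T^{-1/2}$-separated subsets of $\mathcal B$. Let $b_1$ be the point of $\Gamma_1$ closest to $\check\beta$, and $b_2$ the point of $\Gamma_2$ closest to $\hat\beta(b_1)$. The estimator is $\hat\beta:=\hat\beta(b_2)$.

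With all quantities evaluated at $b_2$, its variance is estimated by

$$
\widehat\Omega:=J^{-1}\widehat\Sigma(J^{-1})',\qquad
\widehat\Sigma:=\sum_{\mathcal U}\zeta_{it}\zeta_{it}'\{y_{it}-g(\tilde\pi_{it})\}^2,\qquad
\zeta_{it}:=\frac1N\sum_{j\ne i}W_{jt}z_{ijt}.
$$

The recursion (2.2) is what protects the estimator against attrition. It keeps the running sum $\sum_t\omega_{ijt}z_{ijt}$ of order $m$ at every date and on every path. This sum is the coefficient on the error in the estimate of $\alpha_i-\alpha_j$, and that error is of order $T^{-1/2}$. Whenever a unit leaves, it therefore contributes an error of order at most $mT^{-1/2}$, against an average signal of order $T$.

## 3. Asymptotic Theory

### 3.1 Assumptions

**Assumption 3.1 (Model and Regularity Conditions).**

(a) *Dimensions:* $T\le C_0N$, and $m\in\{1,\dots,T\}$.

(b) *Errors:* (2.1) holds. Conditional on $\mathcal F_t$, the errors $u_{it}$ of the observed units are independent, and $\mathbb E[e^{\lambda u_{it}}\mid\mathcal F_t]\le e^{\sigma^2\lambda^2/2}$ for all $\lambda\in\mathbb R$.

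(c) *Boundedness:* $\|\beta^0\|$, $|\alpha_i|$, $|\gamma_t|$ and $s_{it}\|x_{it}\|$ are at most $C_0$.

(d) *Link:* $g$ is three times continuously differentiable with $g'>0$. On $\mathcal Y\times\Pi$, we have $0<c_W\le W\le C_W$ and $|\partial W/\partial\pi|\le C_W$.

Let $\mathcal P$ be the class of processes that satisfy Assumption 3.1 with given constants. The next assumption is needed for the limiting distribution, but not for the rate.

**Assumption 3.2 (Conditions for Normality).** $T\to\infty$ and $\mathbb P(\mathcal E)\to1$. Conditional on a sigma-algebra $\Phi\subseteq\mathcal F_1$ that contains the unobserved effects, the observed histories of the units are independent. On $\{s_{it}=1\}$, $\operatorname{Var}(u_{it}\mid\mathcal F_t)$ is bounded away from zero.

**Remark 3.1 (Assumptions 3.1 and 3.2).**

(a) Neither assumption imposes mixing, stationarity, a minimum number of observations per unit, or a connectivity condition. Assumption 3.1 also lets selection depend on the past outcomes of other units.

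(b) For the linear model, $W=1$. If $\mathcal Y\subseteq[0,1]$ and both $g$ and $1-g$ are log-concave, then $gg''\le g'^2$ and $(1-g)g''\ge-g'^2$. Hence $W\ge g'/2$ at $y=0$, at $y=1$, and in between. This covers the logit, probit and complementary log-log links. For the exponential link, $W=(y+e^\pi)/2$, so bounded nonnegative outcomes are covered.

(c) Our boundedness and tail conditions are stronger than the moment conditions of Czarnowske and Stammann (2026). They exclude unbounded regressors and unbounded counts.

The lower bounds hold even if the distribution of the outcome is known.

**Definition 3.1 (Regular Family).** Positive densities $f(y\mid\pi)$, $\pi\in\Pi$, on a subset of $\mathcal Y$ form a *regular family* if the following holds. They have mean $g(\pi)$, have variance bounded away from zero, and satisfy the tail bound in Assumption 3.1 (b). For some $\Lambda\ge1$, the score $\partial_\pi\log f$ has mean zero and variance at most $\Lambda$, and $|\partial_\pi^2\log f|\le\Lambda$.

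The Gaussian linear model and the three binary choice models above are regular.

### 3.2 Observational Equivalence

Fix a regular family, time effects $|\gamma_t|\le C_0$ and a unit vector $v\in\mathbb R^K$. Consider a complete panel of independent units with $\alpha_i$ uniform on $[-1,1]$. In each period, $x_{it}$ is drawn from a given distribution that may depend on the unit's past regressors and outcomes. Then $y_{it}$ is drawn from $f(\cdot\mid x_{it}'\beta+\alpha_i+\gamma_t)$. Suppose that on every path $\|x_{it}\|\le C_0$ and

$$
\sum_{t=1}^T|v'(x_{it}-x_{i(t-1)})|\le V,\qquad x_{i0}:=0.
$$

**Theorem 3.1 (Attrition Hides a Change in the Slope).** *Let $p\in(0,1)$ and*

$$
\delta:=\frac{p}{(2+2\Lambda)V\sqrt T},
$$

*and let $\|\beta^*\|\le C_0-\delta$. For each $\theta\in[-\delta,\delta]$ there is an absorbing exit rule for the panel with slope $\beta^*+\theta v$ such that:*

*(a) exit depends only on the unit effect, the unit's past outcomes, and its current and past regressors, so that Assumption 3.1 (b) holds;*

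*(b) the distribution of the observed data is the same for all $\theta$;*

*(c) each unit is observed in all $T$ periods with probability at least $1-p$.*

All theorems are proved in Appendix A.

**Remark 3.2 (Theorem 3.1).**

(a) A treatment that is randomized afresh in every period has $V=T$, which gives an interval of order $T^{-3/2}$. A treatment that switches on once has $V=1$, which gives order $T^{-1/2}$. Without attrition, two periods identify the slope of a randomized treatment in the linear and logit models.

(b) A unit's history locates its effect only up to an error of order $T^{-1/2}$. Removing a suitably chosen fraction of order $|a|\sqrt T$ of the units therefore shifts the conditional distribution of the effect among the stayers by $a$. The exit rule uses such a shift to offset each change in $\theta v'x_{it}$.

(c) The rule depends on the whole history of the unit. This is the kind of dependence that mixing conditions exclude.

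### 3.3 Rate of Convergence and Asymptotic Distribution

Let $\varepsilon_0:=\min\{1/2,\ c_G/(640C_0^2)\}$.

**Theorem 3.2 (Rate of Convergence of $\hat\beta$).** *Fix $\varepsilon\in(0,\varepsilon_0]$. For every $\varsigma>0$ there are constants $C$ and $T_0$ such that, for all $T\ge T_0$, $N\ge T/C_0$ and $m\le T$,*

$$
\sup_{\mathbb P\in\mathcal P}\mathbb P\big(\mathcal E\text{ and }\|\hat\beta-\beta^0\|>C\,r_{NT}\big)\le\varsigma.
$$

**Theorem 3.3 (Asymptotic Distribution of $\hat\beta$).** *Let Assumptions 3.1 and 3.2 hold, let $Nm^2/T^2\to0$, and set $\varepsilon:=1/\log\{T^2/(Nm^2)\}$. Then $\widehat\Omega=O_p((NT)^{-1})$ and, for every $v\ne0$,*

$$
\frac{v'(\hat\beta-\beta^0)}{(v'\widehat\Omega v)^{1/2}}\xrightarrow{d}\mathcal N(0,1).
$$

The analytical bias correction does not have this property, even for $m=1$.

**Example 3.1 (Exit after an Average Record).** Take the one-way linear model with $\beta^0=0$, $\alpha_i=0$, $x_{it}=y_{i(t-1)}$, and independent errors uniform on $\{-1,1\}$. Let $T$ be even and $N/T\to\tau\in(0,\infty)$. A unit leaves after period $T/2$ if $|\sum_{t\le T/2}u_{it}|\le\sqrt{T/2}$, and stays otherwise. Let $n_i$ be its number of observations and $S_i$ the sum of its observed errors.

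The within estimator has denominator $(1+o_p(1))\sum_in_i$ and numerator

$$
\sum_{i,t}s_{it}x_{it}u_{it}-\sum_iS_i^2/n_i+o_p(N).
$$

The correction of Czarnowske and Stammann (2026) adds $N+o_p(N)$ to the numerator. Its lag-one term tends to one, and its $o(\sqrt T)$ other terms are each of order $T^{-1/2}$. However, for independent standard normal $Z_1,Z_2$ with density $\phi$,

$$
\mathbb E[S_i^2/n_i]\to\mathbb E\big[Z_1^2\,1\{|Z_1|\le1\}+\tfrac12(Z_1+Z_2)^2\,1\{|Z_1|>1\}\big]=1-\phi(1).
$$

Since $\mathbb E[n_i]/T\to1-\mathbb P(|Z_1|\le1)/2$, the limit of the corrected $t$-statistic has mean approximately $0.30\sqrt\tau$. Theorem 3.3 applies to this design with $m=1$.

### 3.4 Sharpness

**Theorem 3.4 (Minimax Rate, Identified Set and Threshold).** *Let $g$ satisfy Assumption 3.1 (d) and admit a regular family, and let $c_G\le1/(24K^2)$. There are positive constants $c$, $C$ and $T_0$ such that the following holds for $T\ge T_0$, $N\ge T/C_0$ and $m\le T$.*

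*(a) Every estimator $\tilde\beta$ satisfies*

$$
\sup_{\mathbb P\in\mathcal P}\mathbb P\big(\mathcal E\text{ and }\|\tilde\beta-\beta^0\|\ge c\,r_{NT}\big)\ge1/4.
$$

*Together with Theorem 3.2, this shows that $r_{NT}$ is the minimax rate.*

*(b) Fix $T$ and $m$, and let $N\to\infty$. Among processes in $\mathcal P$ with $\mathbb P(\mathcal E)\to1$, observationally equivalent slopes are at most $CmT^{-3/2}$ apart, and some are at least $cmT^{-3/2}$ apart.*

*(c) Fix a sequence $(N,T,m)$ with $T\to\infty$. Call an estimator of the first slope coefficient and a positive standard error valid if, under every sequence of processes satisfying Assumptions 3.1 and 3.2, the standard error is $O_p((NT)^{-1/2})$ and the $t$-statistic converges to $\mathcal N(0,1)$. A valid pair exists if and only if $Nm^2/T^2\to0$.*

## 4. Concluding Remarks

A conditional mean restriction supports standard inference under arbitrary predetermined selection exactly when $T/m$, the number of windows in which the regressors vary, is large relative to $\sqrt N$. Below this threshold, $\sqrt{NT}$-inference needs an assumption about why units leave. Applied researchers can assess where they stand by computing $G_m$ for several horizons.

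Our results concern rates. We have not optimized the constants in Step 1, studied finite-sample performance, or shown that the asymptotic variance is the smallest possible. Efficient weighting, heavy-tailed outcomes and average partial effects remain open in this setting.

## References

Bonhomme, S. (2026). Back to feedback: Dynamics and heterogeneity in panel data. arXiv:2512.17576.

Bonhomme, S., K. Dano and B. S. Graham (2023). Identification in a binary choice panel data model with a predetermined covariate. *SERIEs* 14. arXiv:2301.05733.

Bonhomme, S., K. Dano and B. S. Graham (2025). Moment restrictions for nonlinear panel data models with feedback. arXiv:2506.12569.

Bonhomme, S., K. Jochmans and M. Weidner (2024). A Neyman-orthogonalization approach to the incidental parameter problem. Working paper.

Chamberlain, G. (2022). Feedback in panel data models. *Journal of Econometrics* 226.

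Chernozhukov, V., I. Fernández-Val, J. Hahn and W. Newey (2013). Average and quantile effects in nonseparable panel models. *Econometrica* 81.

Czarnowske, D. and A. Stammann (2026). Inference for fixed effects estimators when panels are unbalanced. arXiv:2607.10246.

Deshpande, Y., L. Mackey, V. Syrgkanis and M. Taddy (2018). Accurate inference for adaptive linear models. *Proceedings of the International Conference on Machine Learning*.

Dhaene, G. and K. Jochmans (2015). Split-panel jackknife estimation of fixed-effect models. *Review of Economic Studies* 82.

Fernández-Val, I. and M. Weidner (2016). Individual and time effects in nonlinear panel models with large $N$, $T$. *Journal of Econometrics* 192.

Fox, J. and B. Sudakov (2011). Dependent random choice. *Random Structures & Algorithms* 38.

Hahn, J. and W. Newey (2004). Jackknife and analytical bias reduction for nonlinear panel models. *Econometrica* 72.

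Honoré, B. E. and J. L. Powell (1994). Pairwise difference estimators of censored and truncated regression models. *Journal of Econometrics* 64.

Jochmans, K. (2017). Two-way models for gravity. *Review of Economics and Statistics* 99.

Jovanovic, B. (1982). Selection and the evolution of industry. *Econometrica* 50.

Phillips, P. C. B. and T. Magdalinos (2009). Econometric inference in the vicinity of unity. Working paper, Singapore Management University.

Sasaki, Y. (2015). Heterogeneity and selection in dynamic panel data. *Journal of Econometrics* 188.

So, B. S. and D. W. Shin (1999). Recursive mean adjustment in time-series inferences. *Statistics & Probability Letters* 43.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

# Appendix

Throughout, $c$ and $C$ are positive constants that may change from line to line. They do not depend on $N$, $T$, $m$, $\varepsilon$ or the process. We write $A\lesssim B$ for $A\le C\varepsilon^{-C}B$. We repeatedly use the following consequence of Assumption 3.1 (b).

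**(M)** If the coefficients $a_{it}$ are bounded and $\mathcal F_t$-measurable, and at most $n$ of them are nonzero, then $\sum_{i,t}a_{it}s_{it}u_{it}$ has $L^4$-norm at most $C\sqrt n$.

Indeed, $\exp(\lambda\sum a_{it}s_{it}u_{it}-\lambda^2\sigma^2\sum a_{it}^2/2)$ has expectation at most one, so the sum is sub-Gaussian with variance proxy $Cn$.

## A. Proofs of Theorems 3.1–3.4

### Proof of Theorem 3.1

We drop the index $i$.

**Part 1 (the exit rule).** Let $d_t:=|v'(x_t-x_{t-1})|$ and $D_t:=\delta\sum_{r\le t}d_r\le\delta V$. For $|\mu|\le1$, define

$$
L_t(\mu):=\sum_{r\le t}\log f(y_r\mid x_r'\beta^*+\gamma_r+\mu),\qquad
A_t(\mu):=\delta\sum_{r\le t}d_r\big(|\dot L_{r-1}(\mu)|+\sqrt T\big),
$$

where $\dot L_t:=dL_t/d\mu$ and $L_0=A_0=0$. These functions do not involve $\theta$. The function $\dot L_t$ is $\Lambda T$-Lipschitz, so $A_t$ is $\delta V\Lambda T$-Lipschitz.

Under the slope $\beta^*+\theta v$, the index is $x_t'\beta^*+\gamma_t+\mu_t$ with $\mu_t:=\alpha+\theta v'x_t$. Note that $\mu_0=\alpha$ and $|\mu_t-\mu_{t-1}|\le\delta d_t$. Set $s_0:=1$. After $x_t$ is drawn and before $y_t$ is drawn, a unit with $s_{t-1}=1$ stays with probability

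$$
\lambda_t:=1\{|\mu_t|\le1-D_t\}\exp\big\{L_{t-1}(\mu_t)-L_{t-1}(\mu_{t-1})-A_t(\mu_t)+A_{t-1}(\mu_{t-1})\big\}.
$$

We check that $\lambda_t\le1$. If $|\mu_t|\le1-D_t$, then $|\mu_{t-1}|\le1-D_{t-1}$, so all terms are defined. Moreover,

$$
\begin{aligned}
L_{t-1}(\mu_t)-L_{t-1}(\mu_{t-1})&\le\delta d_t\big(|\dot L_{t-1}(\mu_t)|+\delta V\Lambda T/2\big),\\
A_{t-1}(\mu_{t-1})-A_{t-1}(\mu_t)&\le\delta d_t\cdot\delta V\Lambda T,\\
A_{t-1}(\mu_t)-A_t(\mu_t)&=-\delta d_t\big(|\dot L_{t-1}(\mu_t)|+\sqrt T\big).
\end{aligned}
$$

The exponent is the sum of the three left-hand sides. It is at most $\delta d_t(\tfrac32\delta V\Lambda T-\sqrt T)\le0$. The rule is therefore well defined, and it satisfies (a).

**Part 2 (equivalence).** Take densities with respect to Lebesgue measure for $\alpha$, the given conditional distributions for the regressors, and the dominating measure for the outcomes. The density of $(\alpha,x_1,y_1,\dots,x_t,y_t)$ on $\{s_t=1\}$ is

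$$
\tfrac12\,1\{|\alpha|\le1\}\prod_{r\le t}\lambda_r\exp\{L_r(\mu_r)-L_{r-1}(\mu_r)\}
=\tfrac12\,1\{|\mu_t|\le1-D_t\}\exp\{L_t(\mu_t)-A_t(\mu_t)\},
$$

because the product telescopes. For given observables, $\mu_t$ is a translate of $\alpha$. Integrating over $\alpha$ gives

$$
\tfrac12\int_{|\mu|\le1-D_t}\exp\{L_t(\mu)-A_t(\mu)\}\,d\mu,
$$

which does not depend on $\theta$. The law of the observed history on $\{s_t=1,s_{t+1}=0\}$ is the difference between this measure and a marginal of the corresponding measure for $t+1$. This proves (b).

**Part 3 (amount of attrition).** By (b), we may take $\theta=0$. With expectations taken in the complete panel,

$$
\mathbb P(s_T=1)=\mathbb E\big[1\{|\alpha|\le1-D_T\}e^{-A_T(\alpha)}\big]\ge1-\delta V-\mathbb E[A_T(\alpha)].
$$

The process $\dot L_t(\alpha)$ is a martingale with variance at most $\Lambda T$. Doob's inequality gives $\mathbb E[A_T(\alpha)]\le\delta V(2\sqrt{\Lambda T}+\sqrt T)$. Hence $\mathbb P(s_T=0)\le\delta V\sqrt T(2+2\sqrt\Lambda)\le p$. ∎

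### Proof of Theorem 3.2

**Part 1 (the starting value).** Let $w_{it}$ be the index fitted by the fixed effects estimator in Step 4, minus $\pi_{it}$. The true parameters are feasible, and $\psi$ is strongly convex on bounded intervals. Since all parameters are bounded,

$$
c\sum_{i,t}s_{it}w_{it}^2\le\sum_{i,t}s_{it}u_{it}w_{it}
\le C\Big(\Big\|\sum_{i,t}s_{it}u_{it}x_{it}\Big\|+\sum_i\Big|\sum_ts_{it}u_{it}\Big|+\sum_t\Big|\sum_is_{it}u_{it}\Big|\Big).
$$

By (M) and $T\le C_0N$, the right-hand side has expectation at most $CN\sqrt T$. Next,

$$
(x_{ijt}-x_{ijt'})'(\check\beta-\beta^0)=w_{it}-w_{jt}-w_{it'}+w_{jt'},
$$

and each cell appears in at most $2Nm$ terms of $G_m$. On $\mathcal E$, therefore, $c_G\|\check\beta-\beta^0\|^2\le8(NT)^{-1}\sum s_{it}w_{it}^2$. Thus

$$
\mathbb E\big[1_{\mathcal E}\|\check\beta-\beta^0\|^2\big]\le CT^{-1/2}. \tag{A.1}
$$

**Part 2 (two updates).** Proposition B.1 gives, for every non-random $b\in\mathcal B$,

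$$
\mathbb E\big[1_{\mathcal E}\|\hat\beta(b)-\beta^0\|\big]\lesssim r_{NT}+\|b-\beta^0\|^3. \tag{A.2}
$$

Each of the next three statements holds on $\mathcal E$ outside a further event of probability at most $\varsigma/3$. The constants $C_1,C_2,C_3$ depend on $\varsigma$ and $\varepsilon$.

First, by (A.1), $b_1$ is one of the points of $\Gamma_1$ within $C_1T^{-1/4}$ of $\beta^0$. These points are non-random, and their number is bounded.

Second, apply (A.2) and Markov's inequality to each of these points. The error of $\hat\beta(b_1)$ is then at most a constant times $r_{NT}+T^{-3/4}\le3T^{-1/2}$. Hence $b_2$ is one of the boundedly many points of $\Gamma_2$ within $C_2T^{-1/2}$ of $\beta^0$.

Third, the same argument applied to these points gives $\|\hat\beta(b_2)-\beta^0\|\le C_3r_{NT}$. ∎

### Proof of Theorem 3.3

We use the notation of Appendix B. Let $a_{NT}:=T^2/(Nm^2)$, so that $a_{NT}\to\infty$ and $a_{NT}\le C_0T$. Then $\varepsilon\to0$, and every power of $1/\varepsilon$ is negligible relative to every positive power of $a_{NT}$ or $T$. Also, $m=o(T)$ and $r_{NT}=O(1/T)$.

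By (A.1), (A.2) and the preceding argument, $\hat\beta(b_1)-\beta^0=o_p(T^{-1/2})$. With probability tending to one, $b_2$ is therefore one of boundedly many non-random points within $2T^{-1/2}$ of $\beta^0$. The approximations derived below do not depend on $b$, so it suffices to prove them for a non-random $b$ with $\|b-\beta^0\|\le2T^{-1/2}$.

For such $b$, Lemma B.2 and Proposition B.1 give

$$
\mathbb E\sum_{\mathcal U}e_{it}^2\lesssim N,\qquad \mathbb E\|R\|\lesssim NmT^{-1/2}=\sqrt{NT/a_{NT}}.
$$

The first quantity is thus $o(NT)$ and the second is $o(\sqrt{NT})$.

**Part 1 (an infeasible instrument).** Let $W^0_{it}:=W(y_{it},\pi_{it})$ and $\omega^0_{ijt}:=W^0_{it}W^0_{jt}$. Define $z^0_{ijt}$ and $\xi^0_{ijt}$ by (2.2) with these weights, starting from zero and updating whenever both units are observed. Let $\zeta^0_{it}:=N^{-1}\sum_{j\ne i}W^0_{jt}z^0_{ijt}$.

Fix a pair and let $d_t:=\|\xi_{ijt}-\xi^0_{ijt}\|\le4C_0$, from the first period of $\mathcal T^1_{ij}$ onward. For $t\in\mathcal T^1_{ij}$,

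$$
\xi_{ij(t+1)}-\xi^0_{ij(t+1)}=(1-\eta\omega_{ijt})(\xi_{ijt}-\xi^0_{ijt})+\eta(\omega_{ijt}-\omega^0_{ijt})z^0_{ijt}.
$$

Assumption 3.1 (d) and the convexity of the square give

$$
d_{t+1}^2\le(1-c_W^2\eta)d_t^2+C\eta(e_{it}^2+e_{jt}^2).
$$

In any other period in which both units are observed, $d_{t+1}^2\le d_t^2+C\eta$. There are at most $n_{ij}$ such periods. Summing over $t$ yields

$$
\sum_{t\in\mathcal T^1_{ij}}d_t^2\le C\Big(m+n_{ij}+\sum_{t\in\mathcal T^1_{ij}}(e_{it}^2+e_{jt}^2)\Big).
$$

On $\mathcal T^1_{ij}$ we have $\|z_{ijt}-z^0_{ijt}\|=d_t$. By Jensen's inequality and (B.3),

$$
\mathbb E\sum_{i,t}\|\zeta_{it}-\zeta^0_{it}\|^2\le C\Big(Nm+\varepsilon NT+\mathbb E\sum_{\mathcal U}e_{it}^2\Big)=o(NT).
$$

Let $\bar\zeta_{it}$ be the expectation of $\zeta^0_{it}$ given $\Phi$ and the observed history of unit $i$. Unit $i$ enters $\zeta^0_{it}$ only through its past and through $(s_{it},s_{it}x_{it})$. By independence across units, $\bar\zeta_{it}$ is a bounded function of these variables and $\Phi$, and is thus $\mathcal F_t$-measurable. It vanishes if $s_{it}=0$.

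Under the same conditioning, the summands of $\zeta^0_{it}$ are independent. Hence $\mathbb E\|\zeta^0_{it}-\bar\zeta_{it}\|^2\le C/N$, and

$$
\mathbb E\sum_{i,t}\|\zeta_{it}-\bar\zeta_{it}\|^2=o(NT). \tag{A.3}
$$

By (B.6), (A.3) also holds with $\zeta^{\mathcal H}_{it}$ in place of $\zeta_{it}$.

**Part 2 (the leading term).** Let $X_i:=\sum_t\bar\zeta_{it}u_{it}$. Then

$$
M-\sum_iX_i=\sum_{\mathcal U}\big\{\zeta^{\mathcal H}_{it}(1-\kappa_{it}e_{it})-\bar\zeta_{it}\big\}u_{it}-\sum_{(i,t)\notin\mathcal U}\bar\zeta_{it}u_{it}.
$$

Each sum has uncorrelated mean-zero terms. The first has second moment $o(NT)$ by (A.3) and the bound on $\sum e_{it}^2$. The second has second moment at most $C\varepsilon NT$ by Lemma B.2 (a). Therefore

$$
J(\hat\beta(b)-\beta^0)=\sum_iX_i+o_p(\sqrt{NT}). \tag{A.4}
$$

**Part 3 (the Jacobian and the variance).** By the antisymmetry of $z_{ijt}$ in $(i,j)$ and by (B.2),

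$$
J=\sum_{\mathcal U}W_{it}\zeta_{it}x_{it}'+O(Nm).
$$

Define

$$
J_0:=\sum_{i,t}\mathbb E[W^0_{it}\bar\zeta_{it}x_{it}'\mid\Phi],\qquad
\Sigma_0:=\sum_{i,t}\mathbb E[\bar\zeta_{it}\bar\zeta_{it}'u_{it}^2\mid\Phi]=\sum_i\mathbb E[X_iX_i'\mid\Phi].
$$

By the Cauchy–Schwarz inequality, (A.3), the bound on $\sum e_{it}^2$ and the bounded fourth moments of $u_{it}$, the matrices $J$ and $\widehat\Sigma$ are within $o_p(NT)$ of the same sums without expectations. Conditional on $\Phi$, those sums are independent across units, with variances of order $NT^2$. Hence

$$
J=J_0+o_p(NT),\qquad\widehat\Sigma=\Sigma_0+o_p(NT). \tag{A.5}
$$

Both $J_0$ and $\Sigma_0$ are $O(NT)$. By Proposition B.1 (a), with probability tending to one, $v'J_0v\ge cNT$ for all unit vectors $v$. The Cauchy–Schwarz inequality and the lower bound on the error variance give $(v'J_0v)^2\le CNT\,v'\Sigma_0v$. On this $\Phi$-measurable event, therefore, $\lambda_{\min}(\Sigma_0)\ge cNT$.

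Conditional on $\Phi$, the $X_i$ are independent with mean zero. By (M), their third absolute moments are at most $CT^{3/2}$. On the event above, the Berry–Esseen theorem shows that the conditional distribution function of the standardized sum $v'J_0^{-1}\sum_iX_i$ is within $CN^{-1/2}$ of the standard normal one. Equations (A.4) and (A.5) and Slutsky's theorem complete the proof. ∎

### Proof of Theorem 3.4

**Part 1 (a design).** Let $\ell:=\lceil m/2\rceil$. Let $\chi_i$ be independent and uniform on the $2K$ signed coordinate vectors, and set $x_{it}:=\chi_i(-1)^{\lfloor(t-1)/\ell\rfloor}$. For the first coordinate vector $v$, the total variation of $v'x_{it}$ is at most $1+2T/\ell\le5T/m=:V$.

Apply Theorem 3.1 with $\beta^*=0$, $\gamma_t=0$ and $p=1/(4K)$. It gives two observationally equivalent processes in $\mathcal P$, with slopes $0$ and $\delta v$, where $\delta$ is a positive constant times $mT^{-3/2}$.

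A unit has a given value of $\chi_i$ and stays throughout with probability at least $1/(4K)$. With probability $1-O(1/N)$, there are thus at least $N/(8K)$ such units for every value. Each $t>\ell$ is within $m$ periods of the $\ell$ periods in the preceding block, where the regressor has the opposite sign. For $T\ge3$ this gives $(T-\ell)\ell\ge Tm/6$ pairs of periods.

For such periods and for $\chi_j=-\chi_i$, we have $x_{ijt}-x_{ijt'}=\pm4\chi_i$. It follows that $\lambda_{\min}(G_m)\ge16/\{6(8K)^2\}=1/(24K^2)$. Hence $\mathbb P(\mathcal E)=1-O(1/N)$, and both processes satisfy Assumption 3.2 as $T\to\infty$.

**Part 2 (claim (a)).** Consider also two balanced panels with the same regressors, zero effects, and slopes $0$ and $(4\Lambda NT)^{-1/2}v$. Their Kullback–Leibler divergence is at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

For each of the two pairs of processes, any estimator therefore misses by at least half the distance between the slopes with probability at least $3/8$ under one member of the pair. For large $T_0$, $\mathbb P(\mathcal E^c)\le1/8$. Choosing the pair whose slopes are further apart proves (a).

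**Part 3 (claim (b)).** Part 1 gives the lower bound. For the upper bound, apply Theorem 3.2 with $\varsigma=1/4$ to two observationally equivalent processes. For large $N$, with positive probability $\hat\beta$ is within $Cr_{NT}$ of both slopes. Let $N\to\infty$.

**Part 4 (claim (c)).** Sufficiency is Theorem 3.3. For necessity, let $(\tilde\beta_1,\widehat{\mathrm{se}})$ be valid and put $Z:=\tilde\beta_1/\widehat{\mathrm{se}}$. Under the common law of the data in Part 1, both $Z$ and $Z-\delta/\widehat{\mathrm{se}}$ converge to $\mathcal N(0,1)$.

The nonnegative variable $\arctan Z-\arctan(Z-\delta/\widehat{\mathrm{se}})$ thus has expectation tending to zero. Since $Z=O_p(1)$, it follows that $\delta/\widehat{\mathrm{se}}\to0$ in probability. As $\widehat{\mathrm{se}}=O_p((NT)^{-1/2})$, we obtain $\delta\sqrt{NT}\to0$, that is, $Nm^2/T^2\to0$. ∎

## B. Auxiliary Results

In this appendix, Assumption 3.1 holds, $\varepsilon\le\varepsilon_0$, $\varepsilon T\ge1$ and $\varepsilon^3N\ge1$. The trial value $b\in\mathcal B$ is non-random, and $\rho:=T^{-1/2}+\|b-\beta^0\|$. For retained cells, let $e_{it}:=\pi_{it}-\tilde\pi_{it}$ and $\kappa_{it}:=\kappa(\tilde\pi_{it})$.

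The role of cell $(i,t)$ in Step 1 is determined by the selection indicators up to period $t$, so it is $\mathcal F_t$-measurable. The same is true of the events $\{t\in\mathcal T^0_{ij}\}$ and $\{t\in\mathcal T^1_{ij}\}$. The instrument $z_{ijt}$ is also $\mathcal F_t$-measurable.

Let $\mathcal H_t$ be generated by $\mathcal F_t$ and the observed period-$t$ outcomes that are not retained. Then $\mathcal F_t\subseteq\mathcal H_t\subseteq\mathcal F_{t+1}$, and $\tilde\pi_{it}$ is $\mathcal H_t$-measurable. Given $\mathcal H_t$, the retained errors of period $t$ are independent and have the same distributions as given $\mathcal F_t$.

**Lemma B.1 (Cohorts).** *Let $I$ be a set of $n\ge1$ units, each with a set $P_i\subseteq\{1,\dots,T\}$ of size $h$. One can construct from these sets a subset $B\subseteq I$ with $|B|\ge\varepsilon n/2$ such that, for all real $a_i$ and $d_t$,*

$$
\sum_{i\in B}(a_i-\bar a)^2\le\frac C{\varepsilon^2T}\sum_{i\in B}\sum_{t\in P_i}(a_i+d_t)^2,\qquad\bar a:=\frac1{|B|}\sum_{i\in B}a_i.
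$$

*Proof.* The construction is an instance of dependent random choice. Call an ordered pair $(i,j)$ bad if $|P_i\cap P_j|<\varepsilon^2T/64$, and good otherwise. Let $I_t:=\{i\in I:t\in P_i\}$, and let $q_t$ be the number of bad pairs in $I_t$.

The average of $|I_t|^2$ over $t$ is at least $\varepsilon^2n^2$, and that of $q_t$ is at most $\varepsilon^2n^2/64$. Choose $t$ to maximize $|I_t|^2-32q_t$. The maximum is at least $\varepsilon^2n^2/2$, so $|I_t|\ge\varepsilon n/\sqrt2$ and $q_t\le|I_t|^2/32$.

Let $B$ consist of the members of $I_t$ with at most $|I_t|/4$ bad partners in $I_t$. At most $|I_t|/8$ members are excluded, so $|B|\ge\varepsilon n/2$. Any two members of $B$ have at least $3|B|/8$ common good partners $l\in B$. Averaging $(a_i-a_j)^2\le2(a_i-a_l)^2+2(a_j-a_l)^2$ over these partners gives

$$
2|B|\sum_{i\in B}(a_i-\bar a)^2=\sum_{i,j\in B}(a_i-a_j)^2\le\frac{32}3\sum_{(i,l)\in B^2\text{ good}}(a_i-a_l)^2.
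$$

For a good pair,

$$
(a_i-a_l)^2\le\frac{128}{\varepsilon^2T}\sum_{r\in P_i\cap P_l}\{(a_i+d_r)^2+(a_l+d_r)^2\}.
$$

Summing over pairs proves the claim. ∎

**Lemma B.2 (Forecasts).** *(a) At most $9\varepsilon NT$ observed cells are not retained. (b) $\mathbb E\sum_{\mathcal U}|e_{it}|^q\lesssim NT\rho^q$ for $q\in\{2,3\}$.*

*Proof.* (a) Each cohort has at least $\varepsilon^2N/2$ members, so there are at most $2/\varepsilon^2$ cohorts. The sets $P_i$ and $Q_i$ use at most $2hN\le4\varepsilon NT$ cells. Waiting units account for at most $\varepsilon N$ cells per period. In each period, each cohort has at most $k\le2\varepsilon^3N$ observed cells that are not spare, which makes at most $4\varepsilon N$ per period.

(b) By Hölder's inequality, it suffices to take $q=3$.

**Part 1 (noise in the cohort fits).** Let $S_i:=\sum_{t\in P_i}u_{it}$, where $P_i$ contains all observed periods if there are fewer than $h$. For a non-random set of units $B$, let

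$$
n_t(B):=\sum_{i\in B}1\{t\in P_i\},\qquad Y_t(B):=\sum_{i\in B}1\{t\in P_i\}u_{it}.
$$

With $0/0:=0$, Assumption 3.1 (b) gives $\mathbb E[\exp\{Y_t(B)^2/(4\sigma^2n_t(B))\}\mid\mathcal F_t]\le2$. Let

$$
\Xi:=\max_B\sum_tY_t(B)^2/n_t(B),
$$

where the maximum runs over all $2^N$ sets. It therefore covers the cohorts, which are random. Iterated expectations give $\mathbb E\exp\{\Xi/(4\sigma^2)\}\le2^{N+T}$, so $\Xi$ has $L^2$-norm at most $CN$. Define

$$
\rho_*^2:=\|b-\beta^0\|^2+\frac1{NT}\Big(\frac1T\sum_iS_i^2+\Xi\Big).
$$

By (M), $\mathbb E\rho_*^3\le C\rho^3$.

**Part 2 (the cohort fits).** Fix a cohort $B$. Put $a_i:=\check\alpha_i-\alpha_i$ and $d_t:=\check\gamma_{Bt}-\gamma_t$. Let $\bar a_B$ be the mean of the $a_i$, and let $E:=\sum_{i\in B}\sum_{t\in P_i}(a_i+d_t)^2$. Comparing the criterion with its value at the true effects, strong convexity gives

$$
cE\le\sum_{i\in B}S_i(a_i-\bar a_B)+\sum_tY_t(B)(d_t+\bar a_B)+C\|b-\beta^0\|\sqrt{NTE}.
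$$

Lemma B.1 gives $\sum_{i\in B}(a_i-\bar a_B)^2\lesssim E/T$. Consequently,

$$
\sum_tn_t(B)(d_t+\bar a_B)^2\le2E+2h\sum_{i\in B}(a_i-\bar a_B)^2\lesssim E.
$$

The Cauchy–Schwarz inequality now yields $E\lesssim NT\rho_*^2$. Hence

$$
\sum_{i\in B}(a_i-\bar a_B)^2\lesssim N\rho_*^2. \tag{B.1}
$$

**Part 3 (the scalar fits).** Suppose that $\tilde\theta$ minimizes $\sum_{l\le n}\psi(y_l,o_l+\theta)$ over $[-3C_0,3C_0]$, with bounded offsets $o_l$. For any $\theta^*$ in this interval, strong convexity gives

$$
|\tilde\theta-\theta^*|\le\frac Cn\Big|\sum_l\{y_l-g(o_l+\theta^*)\}\Big|.
$$

Let $\bar u_{Bt}$ be the mean of the $k$ errors used for $\tilde\gamma_{Bt}$, and zero if there is no such fit. Let $\bar u_i:=h^{-1}\sum_{t\in Q_i}u_{it}$. Since $|\bar a_B|\le2C_0$, we may take $\theta^*=\gamma_t-\bar a_B$ in Step 1 (ii) and $\theta^*=\alpha_i+\bar a_B$ in Step 1 (iii). With (B.1), this gives

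$$
|\tilde\gamma_{Bt}-\gamma_t+\bar a_B|\lesssim\rho_*+|\bar u_{Bt}|,\qquad
|\tilde\alpha_i-\alpha_i-\bar a_B|\lesssim\rho_*+|\bar u_i|+\frac1h\sum_{t\in Q_i}|\bar u_{Bt}|.
$$

The shift $\bar a_B$ cancels in the index, and projecting onto $\Pi$ does not increase the error. By Jensen's inequality,

$$
\sum_{\mathcal U}|e_{it}|^3\lesssim NT\rho_*^3+T\sum_i|\bar u_i|^3+N\sum_{B,t}|\bar u_{Bt}|^3.
$$

Label the cohorts in their order of formation. Then (M) gives $\mathbb E|\bar u_i|^3\le Ch^{-3/2}\lesssim T^{-3/2}$ and $\mathbb E|\bar u_{Bt}|^3\le Ck^{-3/2}\lesssim T^{-3/2}$. This proves (b). ∎

**Proposition B.1 (Expansion of $\hat\beta(b)$).** *(a) On $\mathcal E$, $v'Jv\ge cNT$ for all unit vectors $v$.*

*(b) Let $\zeta^{\mathcal H}_{it}:=\mathbb E[\zeta_{it}\mid\mathcal H_t]$, $\tilde u_{it}:=(1-\kappa_{it}e_{it})u_{it}$ and $M:=\sum_{\mathcal U}\zeta^{\mathcal H}_{it}\tilde u_{it}$. There is a random vector $R$ such that $J(\hat\beta(b)-\beta^0)=M+R$ whenever $J$ is invertible, and*

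$$
\mathbb E\|M\|^2\le CNT,\qquad\mathbb E\|R\|\lesssim NT\rho^3+NmT^{-1/2}.
$$

*Proof.* Since $0<\eta\omega_{ijt}\le1/m\le1$, each $\xi_{ijt}$ is a convex combination of earlier values of $x_{ijt}$. Thus $\|\xi_{ijt}\|\le2C_0$ and $\|z_{ijt}\|\le4C_0$. Summing (2.2) gives

$$
Z_{ij}:=\sum_{t\in\mathcal T^1_{ij}}\omega_{ijt}z_{ijt}=\eta^{-1}(\xi_{ij(T+1)}-\bar x_{ij}),\qquad\|Z_{ij}\|\le Cm. \tag{B.2}
$$

Pairs with empty $\mathcal T^1_{ij}$ contribute nothing to the estimator. Let $n_{ij}$ be the number of periods outside $\mathcal T^1_{ij}$ in which both units are observed. By Lemma B.2 (a),

$$
\sum_{i<j}n_{ij}\le9\varepsilon N^2T+hN^2/2\le10\varepsilon N^2T. \tag{B.3}
$$

**Part 1 (the Jacobian).** Fix a pair and a unit vector $v$, and drop the pair's indices. Let $a_t:=v'(\xi_t-\bar x)$. This sequence starts at zero, and for $t\in\mathcal T^1$,

$$
a_{t+1}^2-a_t^2=2\eta\omega_ta_t\,v'z_t+\eta^2\omega_t^2(v'z_t)^2.
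$$

Since $v'(x_t-\bar x)=v'z_t+a_t$, summing over $t\in\mathcal T^1$ gives

$$
\sum_t\omega_t(v'z_t)\,v'(x_t-\bar x)=\sum_t\omega_t\Big(1-\frac{\eta\omega_t}2\Big)(v'z_t)^2+\frac{a_{T+1}^2}{2\eta}\ge\frac{c_W^2}2\sum_t(v'z_t)^2. \tag{B.4}
$$

Now let $t'<t\le t'+m$ both lie in $\mathcal T^1$. Then $x_t-x_{t'}=z_t-z_{t'}+\sum_{t'\le r<t}\eta\omega_rz_r$, so

$$
\{v'(x_t-x_{t'})\}^2\le3\Big\{(v'z_t)^2+(v'z_{t'})^2+\frac1m\sum_{t'\le r<t}(v'z_r)^2\Big\}.
$$

The sum over all such $(t',t)$ is at most $9m\sum_t(v'z_t)^2$. By (B.3), $v'G_mv$ has at most $20\varepsilon N^2Tm$ other nonzero summands, each at most $16C_0^2$. Therefore

$$
v'G_mv\le\frac9{N^2T}\sum_{i<j}\sum_t(v'z_{ijt})^2+320C_0^2\varepsilon.
$$

The last term is at most $c_G/2$. On $\mathcal E$, (B.4) then gives $v'Jv\ge c_W^2c_GNT/36$.

**Part 2 (the working outcome).** Put $\nu_{it}:=y^*_{it}-\pi_{it}$ and $\Delta_{it}:=g(\pi_{it})-g(\tilde\pi_{it})$. Since $W_{it}=g'(\tilde\pi_{it})+\kappa_{it}(u_{it}+\Delta_{it})$,

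$$
W_{it}\nu_{it}=u_{it}+\Delta_{it}-W_{it}e_{it}=\tilde u_{it}+R_{it},\qquad R_{it}:=\Delta_{it}(1-\kappa_{it}e_{it})-g'(\tilde\pi_{it})e_{it}.
$$

Taylor's theorem gives $\Delta_{it}=g'(\tilde\pi_{it})e_{it}(1+\kappa_{it}e_{it})+O(|e_{it}|^3)$. The quadratic terms in $R_{it}$ cancel, and $|R_{it}|\le C|e_{it}|^3$.

**Part 3 (the expansion).** Let $\bar\nu_{ij}$ be the $\omega$-weighted mean of $\nu_{it}-\nu_{jt}$ over $\mathcal T^0_{ij}$. Both sets of unobserved effects cancel in

$$
y^*_{ijt}-\bar y_{ij}=(x_{ijt}-\bar x_{ij})'\beta^0+\nu_{it}-\nu_{jt}-\bar\nu_{ij}.
$$

Using $z_{jit}=-z_{ijt}$, we obtain

$$
J(\hat\beta(b)-\beta^0)=\sum_{\mathcal U}\zeta_{it}\tilde u_{it}+\sum_{\mathcal U}\zeta_{it}R_{it}-\frac1N\sum_{i<j}Z_{ij}\bar\nu_{ij}. \tag{B.5}
$$

Let $R$ be the right-hand side minus $M$. We bound the three terms in turn.

For the first term, $W_{jt}-\mathbb E[W_{jt}\mid\mathcal H_t]=\kappa_{jt}u_{jt}$, so

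$$
\zeta_{it}-\zeta^{\mathcal H}_{it}=\frac1N\sum_{j\ne i}z_{ijt}\kappa_{jt}u_{jt},\qquad\mathbb E\|\zeta_{it}-\zeta^{\mathcal H}_{it}\|^2\le C/N. \tag{B.6}
$$

The summands of $M$ have mean zero and are uncorrelated, so $\mathbb E\|M\|^2\le CNT$. The rest of the first term is $N^{-1}\sum_t\sum_{i\ne j}z_{ijt}\kappa_{jt}u_{jt}\tilde u_{it}$. Its summands have mean zero and are uncorrelated unless they share both $t$ and $\{i,j\}$. Its $L^2$-norm is therefore at most $C\sqrt T\le CNT^{-1/2}$.

The second term of (B.5) has expected norm $\lesssim NT\rho^3$, by Part 2 and Lemma B.2 (b).

For the third term, let $M_{ij}:=\sum_{t\in\mathcal T^0_{ij}}(W_{jt}\tilde u_{it}-W_{it}\tilde u_{jt})$. Given $\mathcal H_t$, $u_{it}$ is independent of $W_{jt}$. So $M_{ij}$ is a sum of at most $h$ martingale differences, and $\mathbb EM_{ij}^2\le Ch$. If $\mathcal T^1_{ij}$ is not empty, then $|\mathcal T^0_{ij}|=h$ and

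$$
|\bar\nu_{ij}|\le\frac Ch\Big(|M_{ij}|+\sum_{t\in\mathcal T^0_{ij}}(|e_{it}|^3+|e_{jt}|^3)\Big).
$$

By (B.2) and Lemma B.2 (b), the third term has expected norm $\lesssim NmT^{-1/2}+(m/T)NT\rho^3$. Since $m\le T$, this proves (b). ∎
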